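# Coinciding junction times in state-constrained optimal control: an exponential lower bound and well-posedness of the shooting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control problems with smooth data and several state or mixed constraints. We keep the regularity, nontangentiality and strict complementarity hypotheses under which Bonnans and Hermant characterized the well-posedness of the shooting algorithm, but we allow different constraints to share a junction time.

We first show that removing such a coincidence by perturbation can have an exponential cost. For each $r\ge4$ we construct a strictly convex linear-quadratic problem with $r$ first-order state constraints, whose solution has $2r-1$ junction times, one of them double. After *every* sufficiently small perturbation of the data that splits the double junction, the nearby solution has exactly $2^{r-2}+2r-2$ junction times.

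We then study shooting at the coincidence itself, where an ordering of the simultaneous junctions must be chosen. At a local solution, some ordering is well-posed iff the no-gap second-order condition holds and, at each junction time, every connected component of a coupling graph contains a constraint of order at most two. In particular, well-posedness is compatible with boundary arcs of any order. The well-posed ordering may be unique, and deciding whether all orderings are well-posed is coNP-hard.

*MSC:* 49K15; 49K40; 49M15

*Keywords:* Optimal control; State constraint; Junction times; Shooting algorithm; Lower bound

## 1. Introduction

The subject of this paper is the optimal control of an ordinary differential equation with several constraints, when two or more of them have a junction at the same time. The control is continuous, the strengthened Legendre–Clebsch condition holds, and the active constraints are linearly independent at their respective orders.

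The shooting formulation goes back to Bryson, Denham and Dreyfus [6], and was used for sensitivity analysis by Malanowski and Maurer [13]. Bonnans and Hermant characterized its well-posedness, in [3] for one constraint and in [5] for several. The Jacobian is invertible iff the no-gap second-order condition holds and no constraint of order at least three has a boundary arc. For control-affine problems with a scalar state constraint, see [1]. The second-order conditions of [5] allow common junction times, but the shooting theorem excludes them, through an assumption named (A7). Simultaneous switches have been studied for bang-bang controls [9]. We know of no analysis of the role of (A7) for state constraints.

Our aim is to determine how far the shooting theorem of [5] extends beyond (A7). One may first try to restore (A7) by a small perturbation. This looks harmless for first-order constraints, since in the scalar case nondegenerate boundary arcs are structurally stable [4]. Theorem 3.1 shows that the dimension of the shooting mapping may then jump from linear to exponential in the number of constraints, whichever small perturbation is used. Exponentially long solution paths are well known in parametric programming [14,12], and with time as the parameter they give control problems with many arcs. Here the given solution has few arcs, only two constraints share a junction, and no small perturbation separates them at a lower cost. The closest statement that we know is Black's lower bound for all shadow paths in a linear program [2], whose proof is different.

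One may instead keep the coincidence, and apply the shooting algorithm with a prescribed ordering of the simultaneous junctions. Theorem 5.2 characterizes the existence of a well-posed ordering. The conditions of [5] remain sufficient for it, but the restriction on orders is no longer necessary.

Some of our tools are borrowed. Rapidly decreasing weights are a known way of making a symmetric system nearly triangular, see e.g. [8]. Lemma 5.1 uses principal pivoting [7], and its induction is modelled on Tutte's theorem that deleting or contracting a given element of a connected matroid leaves it connected in at least one of the two cases [16].

Section 2 contains the assumptions and the results quoted from [5]. The lower bound is proved in Section 3. In Section 4 we factorize the Jacobian of the shooting mapping, and in Section 5 we characterize well-posedness. Section 6 gives two examples on the choice of the ordering.

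## 2. Framework

Consider, for $u\in L^\infty(0,T;\mathbb R^m)$ and $y(t)\in\mathbb R^n$, the problem

$$(\mathcal P)\qquad \min\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,$$

$$g_i(y)\le0\quad(1\le i\le r),\qquad c_i(u,y)\le0\quad(r<i\le r+s).$$

All data are $C^\infty$ and $f$ is Lipschitz continuous. Set $g_i^{(0)}=g_i$ and $g_i^{(j)}=g^{(j-1)}_{i,y}f$. The *order* $q_i$, assumed finite, is the first $j$ such that $g_i^{(j)}$ depends on $u$, and we write $G_i:=g_i^{(q_i)}$. For a mixed constraint, $q_i:=0$ and $G_i:=c_i$. Jumps are denoted by $[\,\cdot\,]$.

Let $H^0:=\ell+pf+\lambda c$. A feasible trajectory is a *stationary point* if

$$-dp=H^0_y\,dt+d\eta\,g_y,\qquad p(T)=\phi_y(y(T)),\qquad H^0_u=0$$

for some $p$ of bounded variation, measures $d\eta_i\ge0$ and bounded functions $\lambda_i\ge0$, each multiplier being carried by the contact set of its constraint.

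A *boundary arc* of a constraint is a maximal interval of positive length on which it is active. Its endpoints are an *entry* and an *exit* time. An isolated contact time is a *touch* time. These are the *junction times*.

### 2.1. Assumptions

We use the hypotheses of [5]. As in its shooting formulation, every boundary arc has both endpoints in $(0,T)$.

**(A1)** No constraint is active at $t=0$.

**(A2)** The control is continuous and $H^0_{uu}$ is uniformly positive definite along the trajectory.

**(A3)** At each time, the gradients $\nabla_uG_i$ of the active constraints are linearly independent.

**(A4)** Each contact set is a finite union of boundary arcs and touch times, and does not contain $T$.

For a junction time $\tau$, let $q_\tau$ be the least order of a constraint having a junction at $\tau$. If $\tau$ is an entry or exit time of constraint $i$, let $k_i^\tau$ be the order of the first derivative of $t\mapsto G_i(u(t),y(t))$ that is discontinuous at $\tau$.

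**(A5)** At touch times, $g_i^{(2)}<0$. At entry and exit times:

- $k_i^\tau=1$ if $q_i\le1$;
- $k_i^\tau=q_i$ if $q_i=q_\tau$ is odd and no constraint of this order has a touch time at $\tau$;
- $\max(1,q_\tau-1)\le k_i^\tau<q_i$ otherwise.

**(A6)** The functions $\dot\eta_i$ and $\lambda_i$ are positive a.e. on the corresponding boundary arcs. At each touch time $\tau$, $q_i\ge2$ and $[\eta_i(\tau)]>0$.

**(A7)** Different constraints have no common junction time.

Note that (A5) gives $k_i^\tau=1$ whenever $q_i\le2$.

For $v\in L^2$, let $z$ solve $\dot z=f_yz+f_uv$, $z(0)=0$. Let $\mathcal C$ be the space of those $v$ for which each linearized constraint vanishes on its contact set, and let

$$Q(v):=\int_0^T D^2_{(u,y)}H^0\,(v,z)^2dt+\phi_{yy}z(T)^2+\sum_{i=1}^r\Big(\int_0^Tg_{i,yy}z^2\,d\eta_i-\sum_{\tau\text{ touch}}[\eta_i(\tau)]\frac{(g^{(1)}_{i,y}z(\tau))^2}{g_i^{(2)}}\Big).$$

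The no-gap sufficient condition is

**(SC)** $Q(v)>0$ for all $v\in\mathcal C\setminus\{0\}$.

Under (A1)–(A6), $Q\ge0$ on $\mathcal C$ at a local solution (in $L^\infty$), and (SC) implies local optimality [5, Theorem 6.1].

### 2.2. The shooting mappings

Let a stationary point satisfy (A1)–(A6), and set $H^q(u,y,p^q,\mu):=\ell+p^qf+\mu G$. The following facts are in [5, Proposition 3.1, Lemma 3.4, Proposition 7.2], where $\mu$ is written $\eta^q$. They do not require (A7).

There are alternative multipliers $(p^q,\mu)$ with $H^q_{uu}=H^0_{uu}$ and $p^q(T)=\phi_y$. Between consecutive junction times, with $S$ the active set,

$$\dot y=f,\quad -\dot p^q=H^q_y,\quad H^q_u=0,\quad G_i=0\ (i\in S),\quad \mu_i=0\ (i\notin S).\tag{2.1}$$

An *event* is a pair $e=(i,\tau)$, where $\tau$ is a junction time of constraint $i$. It contributes $-\Gamma_{e,y}(y(\tau))$ to the jump of $p^q$, where

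$$\Gamma_e:=\sum_{j=1}^{q_i}\nu_e^jg_i^{(j-1)}\ \text{ (entry)},\qquad\Gamma_e:=\nu_eg_i\ \text{ (touch)},\qquad\Gamma_e:=0\ \text{ (exit)}.$$

The numbers $\nu$ are the *jump parameters*, and $\nu_e=[\eta_i(\tau)]$ at a touch time. Moreover $\mu_i(\tau^-)=0$ at an exit, and if $q_i\ge3$,

$$\dot\mu_i(\tau^+)+\nu_e^{q_i-1}=0\ \text{ at an entry},\qquad\dot\mu_i(\tau^-)=0\ \text{ at an exit}.\tag{2.2}$$

**Definition 2.1.** An *ordering* $\omega$ is an enumeration $e_1,\dots,e_N$ of the events by nondecreasing times. It defines sets $S_0=\emptyset,S_1,\dots,S_N$: an entry adds its index, an exit removes it, and a touch changes nothing.

The arguments of the *shooting mapping* $\mathcal S_\omega$ are $p^q(0)$, times $t_1,\dots,t_N$, and the jump parameters. Put $t_0=0$ and $t_{N+1}=T$. The $k$th *arc* solves (2.1) with $S=S_k$ from $t_k$ to $t_{k+1}$, backwards if $t_{k+1}<t_k$. The jump of $e_k$ is applied between arcs $k-1$ and $k$. The components of $\mathcal S_\omega$ are:

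- (a) $p^q(T)-\phi_y(y(T))$; the values $g_i^{(j)}(y(t_k))$, $0\le j<q_i$, at each entry; and $g_i(y(t_k))$, $g_i^{(1)}(y(t_k))$ at each touch;
- (b) for each entry or exit, the value of $G_i(u,y)$ at $t_k$, on the adjacent arc for which $i\notin S$.

The ordering is *well-posed* if the Jacobian of $\mathcal S_\omega$ is invertible at the parameters of the given stationary point.

Lemma 4.1 will show that $\mathcal S_\omega$ is well defined and smooth near these parameters. Under (A7) there is one ordering, and $\mathcal S_\omega$ is the mapping of [5].

**Theorem 2.2** ([5, Theorem 7.6]). *At a local solution satisfying* (A1)–(A7), *the unique ordering is well-posed iff* (SC) *holds and no constraint of order $q_i\ge3$ has a boundary arc.*

## 3. Splitting a double junction

### 3.1. The example and main result

Let $r\ge4$. Define a unit lower triangular $r\times r$ matrix $L$ by

$$(L\xi)_1=\xi_1,\qquad(L\xi)_2=\xi_2,\qquad(L\xi)_3=\xi_3+\xi_1-\xi_2,\qquad(L\xi)_4=\xi_4+\xi_2-\xi_1,$$

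$$(L\xi)_5=\xi_5+\xi_3+\xi_4,\qquad(L\xi)_i=\xi_i+\xi_{i-1}\quad(i\ge6),$$

rows beyond $r$ being omitted. Set

$$\rho:=\frac1{5r},\qquad\varepsilon:=\frac\rho5,\qquad\rho_1=\rho_2:=0,\quad\rho_3=\rho_4:=4\rho,\quad\rho_i:=i\rho\ \ (i\ge5).$$

For $\delta>0$, let $A$ be the symmetric matrix with $A_{ij}=\delta^iL_{ij}$ for $j\le i$, and let $L^\delta_{ij}:=\delta^{-i}A_{ij}$. As $\delta\to0$, we have $L^\delta\to L$, and $(\delta^{-(i+j)/2}A_{ij})$ tends to the identity. Hence $A$ is positive definite for small $\delta$. Our example is

$$(\mathcal P_r)\qquad\min\int_0^T\Big(\tfrac12u^\top Au+\sum_{i=1}^r\delta^i(1-\rho_i)y_i\Big)dt+\phi(y(T)),\qquad\dot y=u,\quad y(0)=y_0,\quad -y\le0,$$

with $\phi$ linear. Denote its solution by $(\bar u,\bar y)$, and fix a closed ball containing the range of $(\bar u,\bar y)$ in its interior.

A *$\kappa$-perturbation* is a problem $(\mathcal P)$ whose data $\ell,\phi,f,g$ are within $\kappa$ of those of $(\mathcal P_r)$ in $C^3$ on this ball, and whose initial state is within $\kappa$ of $y_0$. A stationary point of it is *nearby* if $\|u-\bar u\|_\infty\le\kappa$.

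**Theorem 3.1.** *For each $r\ge4$ there exist $\delta,T,y_0,\phi$ and $\kappa>0$ such that the following holds.*

(i) *Along $(\bar u,\bar y)$, each constraint has one boundary arc. The only common junction time is the entry time of constraints 1 and 2.*

(ii) *Every nearby stationary point of every $\kappa$-perturbation, including $(\bar u,\bar y)$ itself, satisfies* (A1)–(A6) *and* (SC), *with $\dot\eta_i\ge\frac34\delta^i$ on boundary arcs. Constraints 1 and 2 have one boundary arc each, and one of two cases occurs:*

- (a) *their entry times coincide, and every constraint has one boundary arc;*
- (b) *their entry times differ,* (A7) *holds, and there are exactly $2^{r-2}+2r-2$ junction times.*

(iii) *If only the initial state is perturbed, then for almost every initial state close enough to $y_0$, the solution is nearby and falls under case* (b).

Each boundary arc of a first-order constraint requires three shooting parameters. The shooting mapping therefore has dimension $4r$ for $(\mathcal P_r)$. It has dimension $4r+3(2^{r-3}-1)$ at every nearby solution to which Theorem 2.2 applies.

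The mechanism is as follows. Between the two entry times, constraint 3 or constraint 4 cannot be active, since its multiplier would be negative. It must leave the boundary slightly earlier and return slightly later. On each of these two margins the next constraint cannot be active, and so on.

### 3.2. Two lemmas

For an open interval $U$, let $3U$ be the concentric open interval of length $3|U|$.

**Lemma 3.2** (Doubling). *Let $x\ge0$ be of class $W^{2,\infty}$ on a compact interval $I$, with $x=\dot x=0$ at both endpoints. Assume that $\ddot x\le F$ a.e., with equality a.e. on $\{x>0\}$. Let $\mathcal U$ be a finite, possibly empty, family of nonempty open intervals whose triples are pairwise disjoint and contained in $I$. Assume that*

$$-\tfrac14\le F<0\ \text{ a.e. on }\textstyle\bigcup\mathcal U,\qquad F>\tfrac12\ \text{ a.e. elsewhere}.$$

*Then the components of $\{x>0\}$ are in one-to-one correspondence with the $U\in\mathcal U$. The component associated with $U$ is $V^-\cup\bar U\cup V^+$, where the* margins *$V^\pm$ are nonempty open intervals with $|V^-|+|V^+|<|U|/2$. In particular $3V^-$ and $3V^+$ are disjoint subsets of $3U$.*

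**Proof.** The derivative $\dot x$ vanishes at every zero of $x$. Since $x$ is nonnegative and strictly concave on $\bar U$, it has no zero there.

On a component $Z$ of $\{x>0\}$ we have $\int_ZF=\int_Z\ddot x=0$. Hence $Z$ contains $k\ge1$ members $U^1<\dots<U^k$ of $\mathcal U$, and the rest of $Z$ has measure less than $\frac12\sum_l|U^l|$. The distance from $U^l$ to $U^{l+1}$ is at least $|U^l|+|U^{l+1}|$. If $k\ge2$, the rest of $Z$ would thus have measure at least $\sum_l|U^l|$. So $k=1$, and the result follows. □

**Lemma 3.3.** *Let $\delta$ be small enough, depending only on $r$, and let $\bar y(0)$, $\bar y(T)$ have positive components. If $\kappa$ is small enough, then at every nearby stationary point, $u$ is continuous, $x:=-g(y)$ belongs to $W^{2,\infty}$, and $\eta$ is Lipschitz continuous, with uniform bounds. Moreover, a.e.,*

$$\ddot x_i=F_i-\delta^{-i}\dot\eta_i,\qquad\text{where}\quad\Big|F_i-(1-\rho_i)+\sum_{j<i}L_{ij}\ddot x_j\Big|\le\varepsilon.\tag{3.1}$$

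**Proof.** By Gronwall's lemma, $y\to\bar y$ uniformly as $\kappa\to0$. The change of variables $x=-g(y)$, $v=-g_y(y)f(u,y)$ is $C^2$-close to the identity. It preserves stationarity, with the same $\eta$ [5, Lemma 4.2]. The new dynamics is $\dot x=v$, the constraint is $x\ge0$, and the new running cost $\Lambda(v,x)$ is $C^2$-close to that of $(\mathcal P_r)$. Stationarity reads

$$d\,\Lambda_v(\dot x,x)=\Lambda_x\,dt-d\eta.$$

Lipschitz continuity of $\dot x$ is essentially Hager's theorem [11]. We give a short proof with a uniform constant. Since $\Lambda$ is strongly convex in $v$, say with modulus $a>0$, $\dot x$ has bounded variation. At a jump, $a|[\dot x]|^2\le-[\eta]\cdot[\dot x]\le0$, because $[\eta_i]>0$ only at a minimum of $x_i$. So $\dot x$ is continuous, and

$$\Lambda_{vv}\,d\dot x=(\Lambda_x-\Lambda_{vx}\dot x)\,dt-d\eta.\tag{3.2}$$

The measure $d\eta_i$ is carried by $\{\dot x_i=0\}$, which is a null set for $|d\dot x_i|$ by the coarea formula. Take densities in (3.2) with respect to a dominating measure, and multiply by the density of $d\dot x$. The last term disappears, and we get $a|d\dot x|\le|\Lambda_x-\Lambda_{vx}\dot x|\,dt$. This gives the bounds on $\ddot x$ and $\dot\eta$.

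Dividing row $i$ of (3.2) by $\delta^i$, we obtain, for $\delta$ fixed and $\kappa$ small,

$$|(L^\delta\ddot x)_i-(1-\rho_i)+\delta^{-i}\dot\eta_i|\le\varepsilon/2.\tag{3.3}$$

The principal submatrices of $L$ are invertible. So for small $\delta$, those of $L^\delta$ have inverses of $\ell^\infty$ norm at most some $K=K(r)$. Almost everywhere, $\ddot x_i=0$ if $x_i=0$, and $\dot\eta_i=0$ if $x_i>0$. The rows of (3.3) with $x_i>0$ then give $|\ddot x|_\infty\le2K$. It suffices to require $2K\|L^\delta-L\|_\infty\le\varepsilon/2$. □

### 3.3. Proof of Theorem 3.1

*Step 1: the unperturbed solution.* For a set $S$ of indices, let $(\xi^S,\zeta^S)$ solve

$$(L^\delta\xi)_i=1-\rho_i-\zeta_i\ \ (1\le i\le r),\qquad\xi_i=0\ \ (i\in S),\qquad\zeta_i=0\ \ (i\notin S).$$

Consider the sequence of sets

$$\emptyset,\ \{3\},\ \{3,4\},\ \dots,\ \{3,\dots,r\},\ \{1,\dots,r\},\ \{1,\dots,r-1\},\ \dots,\ \{1\},\ \emptyset.\tag{3.4}$$

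Let $S$ be one of them, and replace $L^\delta$ by $L$ for a moment. Then $\zeta_i^S=1-\rho_i$ for $i\in S$. Also $\xi_i^S=1-\rho_i$ for each $i\notin S$ that belongs to the neighbor of $S$ on the side of the full set. Fix $\delta$ so small that all these numbers remain positive and Lemma 3.3 applies.

Let $\bar y=0$ on some interval. Extend it in both directions as a $C^1$ function, with $\ddot{\bar y}=\xi^S$ on successive intervals, following (3.4). A component that has just been released is positive, since it starts at rest with positive acceleration. Choose each interval so short that the components released before remain positive.

After a shift of time, this defines $\bar y$ on an interval $[0,T]$. Set $\bar u:=\dot{\bar y}$, $y_0:=\bar y(0)$ and $\phi(y):=-y^\top A\bar u(T)$. Then $(\bar u,\bar y)$ is stationary, with $p=-\bar u^\top A$ and $\dot\eta_i=\delta^i\zeta_i^S$. By strict convexity it is the unique solution. The contact set of constraint $i$ is an interval $[\alpha_i,\beta_i]$, with

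$$0<\alpha_3<\dots<\alpha_r<\alpha_1=\alpha_2<\beta_r<\dots<\beta_1<T.\tag{3.5}$$

This proves (i).

*Step 2: localization.* Let $h$ be one tenth of the least distance between distinct numbers in (3.5), and let $I_i:=[\alpha_i-h,\beta_i+h]$. Take $\kappa$ so small that (3.1) holds, that $x_i>0$ outside $I_i$, and that $x_i<h^2/16$ on $[\alpha_i,\beta_i]$.

A positive function with second derivative greater than $1/2$ on an interval of length $h$ exceeds $h^2/16$ at an endpoint. Hence, if $F_i>1/2$ on $[\alpha_i,\alpha_i+h]$ and on $[\beta_i-h,\beta_i]$, then $x_i$ has a zero in both intervals. Its first and last zeros $\alpha_i'$, $\beta_i'$ are then within $h$ of $\alpha_i$, $\beta_i$. This condition on $F_i$ will hold in each case below, and Lemma 3.2 will be applied on $[\alpha_i',\beta_i']$.

*Step 3: the first four constraints.* For $i=1,2$ we have $|F_i-1|\le\varepsilon$. By Lemma 3.2 with $\mathcal U=\emptyset$, the contact set is $[\alpha_i',\beta_i']$.

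Assume that $\alpha_2'\le\alpha_1'$. In the other case the roles of constraints 3 and 4 are exchanged. Let $U_*:=(\alpha_2',\alpha_1')$, so that $3U_*\subset[\alpha_1-3h,\alpha_1+3h]$. On $I_3\supset I_4$, (3.1) gives

$$|F_3-(1-\rho_3-\mathbf 1_{U_*})|\le3\varepsilon,\qquad|F_4-(1-\rho_4+\mathbf 1_{U_*})|\le3\varepsilon.\tag{3.6}$$

Note that $\rho_i+3\varepsilon<1/4$ for all $i$. Thus $F_4>3/4$ on $I_4$, and the contact set of constraint 4 is $[\alpha_4',\beta_4']$. Let $\mathcal U_3:=\{U_*\}$ if $U_*\ne\emptyset$, and $\mathcal U_3:=\emptyset$ otherwise.

*Step 4: induction.* For $i=3,5,6,\dots,r$ we construct a family $\mathcal U_i$, with pairwise disjoint triples contained in $3U_*$, such that a.e. on $I_i$,

$$-\rho_i-3\varepsilon\le F_i<0\ \text{ on }\textstyle\bigcup\mathcal U_i,\qquad1-\rho_i-3\varepsilon\le F_i\le1\ \text{ elsewhere}.\tag{3.7}$$

For $i=3$ this follows from (3.6). Assume it for an index $j$, and let $i$ be the next index, so that $\rho_i=\rho_j+\rho$. Lemma 3.2 applies to $x_j$. Let $\mathcal U_i$ be the family of all its margins.

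We have $I_i\subset[\alpha_j',\beta_j']$ and $x_4=0$ on $I_i$. Therefore $|F_i-(1-\rho_i)+\ddot x_j|\le\varepsilon$ on $I_i$. On the margins, $\ddot x_j=F_j\in[1-\rho_j-3\varepsilon,1]$, whence

$$-\rho_i-\varepsilon\le F_i\le-\rho+4\varepsilon<0.$$

Elsewhere on $I_i$, $\ddot x_j\in[-\rho_j-3\varepsilon,0]$, whence

$$1-\rho_i-\varepsilon\le F_i\le1-\rho+4\varepsilon<1.$$

This proves (3.7).

*Step 5: counting.* If $U_*=\emptyset$, all the families are empty and we are in case (a). Otherwise, by Lemma 3.2, the contact set of constraint 3 has one gap, and that of constraint $i\ge5$ has $2^{i-4}$ gaps. There are $2^{r-3}-1$ gaps in all, hence $2r+2^{r-2}-2$ entries and exits.

These times are distinct. Indeed, the times $\alpha_i'$ ($i\ge3$) and $\beta_i'$ are distinct and lie outside $3U_*$. Inside $3U_*$, we claim that for $U\in\mathcal U_i$, the only junction times of constraints $j<i$ in $3U$ are the endpoints of $U$. This is true for $U_*$. If it holds for $U$, then the endpoints of the gap around $U$ are new, since they lie in $3U\setminus\bar U$. The claim passes to the two margins because their triples are disjoint subsets of $3U$. So (A7) holds.

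In both cases there are no touch times, since the closures of the gaps lie in disjoint open triples. We have $\delta^{-i}\dot\eta_i=F_i>3/4$ on boundary arcs, and $\ddot x_i=F_i>3/4$ on the inactive side of each junction. This gives (A4)–(A6).

The multipliers are uniformly bounded, and $f,g,\phi$ are linear in $(\mathcal P_r)$. Hence (A1)–(A3) hold for small $\kappa$, and $Q(v)=\int v^\top Av\,dt+o(1)\|v\|_2^2$ as $\kappa\to0$. This gives (SC) and proves (ii).

*Step 6: perturbations of the initial state.* Replace $y_0$ by a close point $y_0'$. The problem is strongly convex in $L^2$ and $u=0$ is strictly feasible. So it has a unique solution, which satisfies the stationarity conditions and is therefore bounded.

Adding to $\bar y$ a small correction supported near $t=0$ gives a feasible trajectory. Together with weak compactness and strong convexity, this shows that the optimal control tends to $\bar u$ in $L^2$ as $y_0'\to y_0$. Here $\Lambda$ is the original running cost, so the Lipschitz bound derived from (3.2) needs no closeness assumption. The convergence is thus uniform, and the solution is nearby.

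In case (a), $y$ and $\dot y$ vanish at the double entry time. Before that time, $\ddot y$ takes the values $\xi^S$ in the order (3.4). Hence $y_0'$ is a fixed polynomial function of the $r-1$ distinct entry times. Such points form a null set in $\mathbb R^r$, which proves (iii). □

## 4. The Jacobian of the shooting mapping

We return to the general problem. In Sections 4 and 5, $(u,y)$ is a local solution satisfying (A1)–(A6). At its shooting parameters, the arcs between simultaneous events have length zero.

### 4.1. Factorization

The *pivot* of an entry or exit $(i,\tau)$, for a given ordering, is the derivative of $G_i(u,y)$ at $\tau$ along the flow (2.1) of the adjacent arc for which $i\notin S$.

**Lemma 4.1.** *For every ordering $\omega$, the mapping $\mathcal S_\omega$ is smooth near the parameters of $(u,y)$ and vanishes at these parameters. The ordering is well-posed iff* (SC) *holds and all its pivots are nonzero.*

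**Proof.** Consider an event $e=(i,\tau)$, and drop the index $e$. Set

$$\hat\Gamma:=\sum_{j=1}^{q_i-1}\nu^jg_i^{(j)}\ \text{ (entry)},\qquad\hat\Gamma:=\nu g_i^{(1)}\ \text{ (touch)},\qquad\hat\Gamma:=0\ \text{ (exit)}.$$

At the entry of a state constraint, let $\Delta$ be the row vector with $i$th component $\nu^{q_i}$ and all other components zero. For other events let $\Delta:=0$. Then, for all $(w,y)$,

$$\Gamma_y(y)f(w,y)=\hat\Gamma(y)+\Delta\,G(w,y).\tag{4.1}$$

So replacing $(p^q,\mu)$ by $(p^q-\Gamma_y,\mu+\Delta)$ changes $H^q$ by a term independent of the control. Recall that $G_i(u(\tau),y(\tau))=0$ at an entry, and that $\mu_i=0$ at an exit. By induction on the events at $\tau$, the same control $u(\tau)$ solves the algebraic equations of (2.1) on all the arcs at $\tau$, with the same $H^q_{uu}$. By (A2), (A3) and the implicit function theorem, $(u,\mu)$ is locally a smooth function of $(y,p^q)$ on each arc. This proves the first assertion.

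Differentiating (4.1) in $y$ shows that across the event, for all $w$,

$$[H^q_y(w,y,p^q,\mu)]=\Gamma_{yy}f(w,y)-\hat\Gamma_y.\tag{4.2}$$

Let $\sigma$ and $\gamma$ be the variations of the time and of the jump parameters of the event, and let $\Gamma^\gamma$ be $\Gamma$ with $\nu$ replaced by $\gamma$. Let $(z,\pi)$ be the variation of $(y,p^q)$ at fixed time on each arc. Linearizing the matching conditions gives $[z]=0$ and

$$[\pi]=\sigma[H^q_y]-\Gamma_{yy}(z+\sigma f)-\Gamma^\gamma_y=-\Gamma_{yy}z-\Gamma_y^\gamma-\sigma\hat\Gamma_y.\tag{4.3}$$

At each entry, use the variables $\tilde\gamma^j:=\gamma^j+\sigma\nu^{j-1}$, with $\nu^0:=0$. By (4.3), $(z,\pi)$ is then independent of the variations of entry and exit times, on all arcs. So are the variations of the components (a) in Definition 2.1, because $g_i^{(1)},\dots,g_i^{(q_i)}$ vanish at an entry. The variation of a component (b) is a linear function of $(z,\pi)$, plus its own $\sigma$ times its pivot. The Jacobian thus takes the form

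$$\begin{pmatrix}\mathcal K&0\\ *&D\end{pmatrix},$$

where $D$ is the diagonal matrix of the pivots.

The jumps (4.3) at a common time simply add up. Hence the equations for $\ker\mathcal K$ do not depend on $\omega$. They are equations (7.42)–(7.51) and (7.54) of [5]. After elimination of the variations of touch times, they form the Lagrange system for $\frac12Q$ on $\mathcal C$, whose multipliers are unique. This identification is made in the proof of [5, Theorem 7.6]. It rests on Lemmas 2.3 and 7.7 there, which use neither (A7) nor a bound on the orders.

So $\ker\mathcal K$ is isomorphic to the kernel of the form $Q$ on $\mathcal C$. Since $Q\ge0$ on $\mathcal C$, this kernel is trivial iff (SC) holds. □

### 4.2. The coupling graph

Fix a junction time $\tau$, and define three sets of constraints:

- $E$, those with an entry or exit at $\tau$;
- $E_0$, those of order two with a touch time at $\tau$;
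- $B$, those for which $\tau$ is interior to a boundary arc.

Set $a_i:=\nabla_uG_i(u(\tau),y(\tau))$ and $W:=\{w:\ a_i\cdot w=0\ \text{for } i\in B\}$. For $i\in E\cup E_0$, define $\hat a_i\in W$ by $H^0_{uu}(\hat a_i,w)=a_i\cdot w$ for all $w\in W$. The proof of Lemma 4.1 shows that $H^0_{uu}$ does not jump at $\tau$.

**Definition 4.2.** The *coupling matrix* at $\tau$ is $M_{ij}:=H^0_{uu}(\hat a_i,\hat a_j)$, for $i,j\in E\cup E_0$. The *coupling graph* has vertex set $E\cup E_0$, with an edge between $i\ne j$ whenever $M_{ij}\ne0$.

By (A2) and (A3), $M$ is positive definite. If $B=\emptyset$, then $M_{ij}=a_i^\top(H^0_{uu})^{-1}a_j$.

**Lemma 4.3.** *There is a vector $b$, independent of the ordering, with the following property. Consider any arc with an endpoint at $\tau$, with active set $B\cup S$, $S\subset E$. Let $d_i$ be the derivative of $G_i(u,y)$ at $\tau$ along its flow, for $i\in E\cup E_0$. Then, for some vector $\theta$,*

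$$d=b-M\theta,\qquad d_i=0\ \ (i\in S),\qquad\theta_i=0\ \ (i\in E\setminus S).\tag{4.4}$$

*For $i\in E_0$, $\theta_i$ equals $0$ before the touch of $i$, and $[\eta_i(\tau)]$ after it. For $i\in E$ with $q_i\ge3$, $\theta_i=0$ on the two arcs of positive length.*

**Proof.** Differentiating $H^q_u=0$ along the flow gives

$$H^0_{uu}\dot u+\sum_{i\in B\cup S}\dot\mu_ia_i+\chi=0,\qquad\text{where}\quad\chi\cdot w:=H^q_{uy}(w,f)-H^q_yf_uw.$$

By (4.2) and the symmetry of $\Gamma_{yy}$, the event of constraint $i$ changes $\chi$ by $(\hat\Gamma_yf_u)^\top=\hat\nu_ia_i$. Here $\hat\nu_i=\nu^{q_i-1}$ at an entry with $q_i\ge2$, $\hat\nu_i=[\eta_i(\tau)]$ if $i\in E_0$, and $\hat\nu_i=0$ in all other cases. Set $\theta_i:=\dot\mu_i$ before the event of $i$, and $\theta_i:=\dot\mu_i+\hat\nu_i$ after it.

Let $\chi^-$ be the value of $\chi$ before all the events at $\tau$. There is a unique $w^0$ such that $H^0_{uu}w^0+\chi^-\in W^\perp$ and $a_i\cdot w^0+G_{i,y}f=0$ for $i\in B$. On each arc we have $\dot u-w^0\in W$, and therefore

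$$\dot u-w^0=-\sum_{j\in E\cup E_0}\theta_j\hat a_j.$$

This gives $d=b-M\theta$, with $b_i:=a_i\cdot w^0+G_{i,y}f$. The other assertions follow from the definition of $\theta$, from (2.1) and from (2.2). □

## 5. Well-posedness with coinciding junction times

### 5.1. The pivoting lemma

Let $M$ be symmetric positive definite, indexed by a finite set $C$, and let $b\in\mathbb R^C$. For $S\subset C$, denote by $(d(S),\theta(S))$ the unique solution of

$$d=b-M\theta,\qquad d_i=0\ \ (i\in S),\qquad\theta_i=0\ \ (i\notin S).\tag{5.1}$$

For $i\notin S$, a step between $S$ and $S\cup\{i\}$, in either direction, is *regular* if $d_i(S)\ne0$. The *graph of $(M,b)$* has vertices $C\cup\{*\}$. It has an edge $ij$ if $M_{ij}\ne0$, and an edge $i*$ if $b_i\ne0$.

**Lemma 5.1.** *If the graph of $(M,b)$ is connected, then every $X\subset C$ can be joined to its complement by $|C|$ regular steps.*

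**Proof.** We use induction on $|C|$, the empty case being trivial. Let $Y:=C\setminus X$ and $\vartheta:=\theta(Y)-\theta(X)$.

If $\vartheta=0$, then $\theta(X)=\theta(Y)=0$, their supports being disjoint. So $b$ vanishes on $X$ and on $Y$, which contradicts connectedness. Since $\theta(S)\cdot d(S)=0$ for all $S$, it follows that

$$0<\vartheta^\top M\vartheta=\theta(Y)\cdot d(X)+\theta(X)\cdot d(Y).$$

Exchanging $X$ and $Y$ if necessary, we find $i\in Y$ with $\theta_i(Y)\ne0$ and $d_i(X)\ne0$. Then also $d_i(Y\setminus\{i\})\ne0$, for otherwise the solution of (5.1) for $Y\setminus\{i\}$ would be the solution for $Y$, with $\theta_i=0$. Thus adding $i$ is regular both as a first step and as a last step.

Let $C':=C\setminus\{i\}$. For sets not containing $i$, (5.1) reduces to the same system on $C'$, with $M$ and $b$ restricted. If deleting $i$ leaves the graph connected, we go from $X$ to $Y\setminus\{i\}$ by induction, and add $i$ last.

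Otherwise, add $i$ first. For sets containing $i$, eliminating $\theta_i$ reduces (5.1) to the same system on $C'$, with data

$$M'_{jk}=M_{jk}-M_{ji}M_{ik}/M_{ii},\qquad j\in C',\quad k\in C'\cup\{*\},$$

where $M_{j*}:=b_j$ and $b'_j:=M'_{j*}$. It remains to check that the graph of $(M',b')$ is connected.

Deleting $i$ leaves at least two components, and each contains a neighbor of $i$. Two such neighbors $j,k$ in different components have $M_{jk}=0$, so they are adjacent in the new graph. Hence all neighbors of $i$ lie in one component of the new graph. An edge with an endpoint that is not a neighbor of $i$ is unchanged. So every other vertex keeps a shortest path to the set of neighbors of $i$. The new graph is therefore connected, and the induction hypothesis joins $X\cup\{i\}$ to $Y$. □

### 5.2. Main result

**Theorem 5.2.** *Let $(u,y)$ be a local solution of $(\mathcal P)$ satisfying* (A1)–(A6). *There exists a well-posed ordering iff both conditions below hold:*

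(i) *at each junction time, every connected component of the coupling graph contains a constraint of order at most two;*

(ii) *the condition* (SC) *is satisfied.*

*If all orderings are well-posed, then no constraint of order $q_i\ge3$ has a boundary arc.*

**Proof.** By Lemma 4.1, for the equivalence we must show that the events at a given time $\tau$ can be ordered with nonzero pivots iff (i) holds at $\tau$.

We begin with an observation. Let $C\subset E$ be a component of the coupling graph, with $b_C=0$. On every arc at $\tau$, (4.4) gives $d_C=-M_{CC}\theta_C$ and $\theta_C\cdot d_C=0$. Hence $d_C=0$.

Assume that a component $C$ contains only constraints of order at least three, so that $C\subset E$. By Lemma 4.3, $\theta_C=0$, and thus $d_C=b_C$, on both arcs of positive length. Each $i\in C$ is active on one of these arcs, where $d_i=0$. So $b_C=0$, and by the observation all pivots of $C$ vanish for every ordering.

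Conversely, assume (i). Order the touches at $\tau$ arbitrarily. For $0\le l\le|E_0|$, let

$$b^l:=b-\sum_j[\eta_j(\tau)]\,M_{\cdot j},$$

the sum being over the first $l$ elements of $E_0$. Let $C$ be a component of the subgraph induced on $E$. We claim that $b^l_C\ne0$ for some $l$.

If $C$ has a neighbor $j\in E_0$, then $b_C^l$ changes at the touch of $j$, by (A6), and the claim follows. Otherwise $C$ is a component of the whole graph, and contains an index $i$ with $q_i\le2$. By (A5), $d_i\ne0$ on one of the two arcs of positive length. By the observation, $b_C\ne0$. This proves the claim.

Place the events of $C$ between the $l$th and the $(l+1)$th touch of $E_0$. On the corresponding arcs, $(d_C,\theta_C)$ solves (5.1) with data $(M_{CC},b_C^l)$, whatever the status of the constraints in $E\setminus C$. The graph of these data is connected. Lemma 5.1, with $X$ the set of exiting constraints of $C$, orders the events of $C$ with nonzero pivots. Doing this for each $C$ proves the equivalence.

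Finally, suppose that a constraint $i$ with $q_i\ge3$ has an entry at $\tau$, and make it the last event at $\tau$. On the following arc, $\theta_i=d_i=0$. By uniqueness, the same $(d,\theta)$ solves (4.4) on the preceding arc. The pivot is therefore zero. □

**Remark 5.3.** Under (A7), each coupling graph has at most one vertex, and we recover Theorem 2.2. Without (A7), the conditions of Theorem 2.2 are sufficient for some ordering to be well-posed, and necessary for all orderings to be so. Section 6 shows that neither implication can be reversed. Given $M$, $b$ and the jumps $[\eta_j(\tau)]$, the proofs above find a well-posed ordering, when one exists, with polynomially many arithmetic operations and zero tests.

**Remark 5.4.** At the double junction of $(\mathcal P_r)$, the coupling matrix is diagonal, so both orderings are well-posed. By the implicit function theorem, both shooting mappings keep a regular zero when $y_0$ is slightly perturbed. By Theorem 3.1(iii), for almost all such perturbations neither zero gives a stationary point.

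## 6. The choice of the ordering

In this section the time interval is $[-2,2]$, and $t$ is treated as an additional state variable.

### 6.1. Boundary arcs of arbitrary order

**Proposition 6.1.** *Let $r\ge1$ and $q_1,\dots,q_r\ge2$. There is a problem with one control bound and $r$ state constraints of these orders, whose solution satisfies* (A1)–(A6) *and* (SC), *such that every constraint has the boundary arc $[-1,1]$, and exactly one of the $((r+1)!)^2$ orderings is well-posed.*

**Proof.** Give the index $0$ to the control bound, so that $q_0=0$. Set $s_i(t):=t^{q_i+q_{i-1}}$ and

$$w_0:=u_0-t^2+1,\qquad w_i:=u_i-s_iu_{i-1}\quad(1\le i\le r).$$

For a small $\varepsilon>0$, consider

$$\min\int_{-2}^2\Big(\frac12\sum_{i=0}^rw_i^2+\varepsilon\sum_{i=1}^rx_i\Big)dt+\phi,\qquad x_i^{(q_i)}=u_i,\quad x_i\ge0\ \ (1\le i\le r),\qquad u_0\ge0,$$

with a linear final cost $\phi$. Put $P_i:=w_i-s_{i+1}w_{i+1}$ for $i<r$, and $P_r:=w_r$. Apart from complementarity and boundary conditions, stationarity reads

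$$P_0=\lambda,\qquad(-1)^{q_i}P_i^{(q_i)}+\varepsilon=\dot\eta_i\quad(1\le i\le r).$$

Choose $\lambda=(1-t^2)_+$, $\dot\eta_i=\varepsilon\mathbf 1_{[-1,1]}$, and $P_i=0$ on $[-1,1]$ for $i\ge1$. This determines the $P_i$, then the $w_i$, and then

$$u_i=s_1\cdots s_i\,(t^2-1)_++O\big(\varepsilon(|t|-1)_+^2\big),\qquad0\le i\le r.$$

For $|t|>1$, the product $s_1\cdots s_i$ has modulus at least one and the sign of $t^{q_i}$. For small $\varepsilon$, $u_i$ has this sign too. Hence $u_0>0$ for $|t|>1$, and the $q_i$-fold primitive $x_i$ of $u_i$ that vanishes on $[-1,1]$ is positive there as well.

Choose the initial state and $\phi$ to match this trajectory and its costate. By convexity it is the solution. We have $q_\tau=0$ and $k_i^\tau=1$ for $\tau=\pm1$ and all $i$. So (A1)–(A6) hold. Since $Q(v)=\int\ell_{uu}v^2\,dt$, so does (SC).

At $\tau=\pm1$, let $\varsigma_i:=s_1(\tau)\cdots s_i(\tau)\in\{-1,1\}$. Inverting $\ell_{uu}$ and differentiating $G_i=-u_i$ on the inactive side, we find

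$$M_{ij}=\varsigma_i\varsigma_j\,(1+\min(i,j)),\qquad b_i=-2\tau\varsigma_i.$$

For $S\ne\emptyset$ and $k:=\min S$, the solution of (5.1) has $\theta$ supported on $\{k\}$, and

$$d_i(S)=b_i\Big(1-\frac{1+\min(i,k)}{1+k}\Big).$$

This is nonzero iff $i<k$. So all pivots are nonzero iff the entries are ordered $r,r-1,\dots,0$ and the exits $0,1,\dots,r$. We conclude by Lemma 4.1. □

With some $q_i\ge3$, the example has a well-posed shooting mapping in spite of a high-order boundary arc. With all $q_i=2$, it satisfies both conditions of Theorem 2.2, and yet every ordering but one is ill-posed.

### 6.2. Testing all orderings

Let $M$ be a rational symmetric positive definite matrix, and $b$ a rational vector, such that $b$ and $M^{-1}b$ have positive components. Consider

$$\min\int_{-2}^2\Big(\tfrac12u^\top M^{-1}u-(t^2-1)\,u^\top M^{-1}b\Big)dt,\qquad u\ge0.\tag{6.1}$$

The solution is $u=(t^2-1)_+b$, with multiplier $(1-t^2)_+M^{-1}b$. It satisfies (A1)–(A6) and (SC).

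**Proposition 6.2.** *Given $(M,b)$, deciding whether all orderings for* (6.1) *are well-posed is coNP-complete.*

**Proof.** At $\tau=\pm1$, the data of Lemma 4.3 are $M$ and $-2\tau b$. So all orderings are well-posed iff $d_i(S)\ne0$ in (5.1) for all $S$ and all $i\notin S$. This property is in coNP.

We reduce from the NP-complete subset sum problem [10]: given positive integers $n_1,\dots,n_k$ and $n_*$, does some subfamily of $n_1,\dots,n_k$ have sum $n_*$? Set

$$n_{k+1}:=-\sum_{j=1}^kn_j,\qquad\varepsilon:=\frac1{2\big(n_*+\sum_{j=1}^{k+1}|n_j|\big)}.$$

On the indices $0,\dots,k+1$, let $M$ have unit diagonal, $M_{0j}=M_{j0}=\varepsilon n_j$ for $j\ge1$, and zeros elsewhere. It is positive definite, since $\varepsilon^2\sum n_j^2\le1/4$. Let $b_0=\varepsilon n_*$ and $b_j=1$ for $j\ge1$.

Let $S\subset\{1,\dots,k+1\}$. Then

$$d_0(S)=\varepsilon\Big(n_*-\sum_{j\in S}n_j\Big),\qquad d_j(S)=1\quad(j\ge1,\ j\notin S).$$

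For the set $S\cup\{0\}$ we get

$$\theta_0=\frac{d_0(S)}{1-\varepsilon^2\sum_{j\in S}n_j^2},\qquad\text{so that }|\theta_0|\le\tfrac23.$$

For this set and $j\ge1$, the number $1-\varepsilon n_j\theta_0\ge2/3$ equals $\theta_j$ if $j\in S$, and $d_j$ otherwise. For the full set, $\theta_0>0$, so $M^{-1}b$ has positive components.

Thus some pivot vanishes iff $\sum_{j\in S}n_j=n_*$ for some $S$. Such a set cannot contain $k+1$, since its sum would be nonpositive. This completes the reduction. □

## 7. Final remark: scope of the results

Theorem 3.1 concerns the exact arc structure, which is what the shooting algorithm needs as input. The new arcs all lie in an interval three times as long as the distance between the two entry times. The theorem therefore gives no lower bound for methods that only approximate the trajectory. The radius $\kappa$ depends on $r$. We do not know whether, with first-order constraints, the unavoidable number of junction times can grow faster than $2^r$.

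Theorem 5.2 and Proposition 6.1 concern the Jacobian at a given solution. They do not assert that regular boundary arcs of order at least three survive a perturbation, which is not to be expected in view of [15] and [5, Section 7.2].
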